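# The Multistep Cost of One-Step Optimal Model Averaging for Time-Varying Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

SUMMARY

Time-varying model averaging for vector autoregressions (VARs) is asymptotically optimal one step ahead, and its weights are also used to combine iterated forecasts at longer horizons. We determine how far the optimality extends. The candidates are nested VARs whose largest lag diverges slowly enough for approximation error to dominate estimation error. For every one-step optimal rule, the worst-case ratio of its $h$-step loss to the best $h$-step loss is exactly $1/(1-\rho_h^2)$. Here $\rho_h$ is the largest canonical correlation between the past and the future of a moving average built from the first $h$ impulse responses. For $h\ge3$ the upper bound requires that the approximation error not decay too quickly, and it can fail at the boundary of that requirement. We then ask whether one weight vector can serve horizons one and two. For a single series whose first autoregressive coefficient is not $\pm1$, a feasible rule guarantees loss ratios $1+\gamma$ and $1+1/\gamma$ for any chosen $\gamma>0$, and this frontier cannot be improved. For two or more series, no finite guarantee holds uniformly over processes.

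KEY WORDS: Asymptotic optimality; Canonical correlation; Iterated forecast; Lower bound; Time-varying weight

JEL Classification codes: C32, C52, C53.

# 1 Introduction

VAR forecasts are usually reported at several horizons, while the lag order or the combination weights are chosen once, from one-step errors. Sun, Chen & Gao (2025), henceforth SCG, follow this practice for VARs with smoothly changing coefficients. Their time-varying model averaging (TVMA) method extends the criteria of Hansen (2007) and Sun et al. (2023) to local linear VAR estimators. Their Theorem 1 shows that its one-step loss is asymptotically that of the best weight vector. Their simulations and applications concern horizons one to four.

The same gap is present with constant coefficients. Liao & Tsay (2020) propose Mallows weights for iterated multistep forecasts and prove optimality one step ahead, while their multistep optimality result concerns direct forecasts. It is well understood that the best model can depend on the horizon. Bhansali (1996) derives error bounds for direct and plug-in predictors, and Ing (2004) shows that identifying the true finite order does not ensure the best multistep predictor. Schorfheide (2005) and González-Casasús & Schorfheide (2026) develop horizon-specific criteria under local misspecification. Somalwar et al. (2026) compare one-step and multistep fitting of linear systems. To our knowledge, this literature does not determine the worst multistep loss compatible with one-step optimality, or the best compromise between horizons.

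This paper answers the first question, and the second for horizons one and two, for nested candidates under the rate condition of SCG. The contributions are as follows.

(i). We find the exact worst-case $h$-step loss ratio $\kappa_h$ of one-step optimal weights. The upper bound needs an additional condition on the approximation error when $h\ge3$. The lower bound holds for every one-step optimal rule, and arises from arbitrarily small changes to the long lags of any stable VAR. The constant equals one only if the first $h-1$ coefficient matrices vanish, and it can be infinite.

(ii). We compute the limiting two-step ratio for a family of ARMA(1,1) processes. An MA(1) process with coefficient $\theta\in(0,1)$ already attains the worst case, which is $1/(1-\theta^2)$.

(iii). For one series with first autoregressive coefficient different from $\pm1$, we find the exact frontier between one-step and two-step guarantees, and a feasible rule that attains it. The best common guarantee is a factor of two. With two or more series, we construct processes for which every weight vector loses an arbitrarily large factor at one of the two horizons.

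The constant $\kappa_h$ is the squared norm of a truncation operator in a weighted space. Its relation to the angle between past and future goes back to Helson & Szegő (1960); see also Jewell & Bloomfield (1983). What is new is its role in model averaging. The proofs also use the forward and backward regressions of Whittle (1963) and the cumulative weights that Hansen (2014) employs for nested models.

Section 2 describes the model and the criteria. Section 3 gives the upper and lower bounds. Section 4 studies weights shared by two horizons, and Section 5 concludes. Limits are taken as $T\to\infty$ with the dimension and the horizon fixed. Proofs are in Appendices A, B and C.

# 2 Multistep time-varying model averaging

## 2.1 Model framework

The $K$-dimensional observations follow

$$
y_r=\mathbf a(\tau_r)+\sum_{j\ge1}A_j(\tau_r)y_{r-j}+\omega(\tau_r)u_r,\qquad \tau_r=r/T,\quad r\le T. \tag{2.1}
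$$

All coefficient functions are constant on $(-\infty,0]$, and $y_r$ is the causal covariance stationary solution for $r\le0$. Write $\Sigma(\cdot)=\omega(\cdot)\omega(\cdot)'$, and let $I_r$ be the information in $\{u_q:q\le r\}$. Fix $\tau\in(0,1]$ and put $t=\lfloor\tau T\rfloor$. The case $\tau=1$ is the end of the sample.

For a kernel $k$ and a bandwidth $l$, let $n=Tl$ and $k_{rt}=k((r-t)/n)$. Candidate $s\in\{1,\dots,S\}$ is a VAR($s$) with an intercept. As in SCG, its coefficients at date $r$ are estimated by local linear least squares. That is, $y_q$ is regressed on $(1,y_{q-1}',\dots,y_{q-s}')$ and on the same variables multiplied by $(q-r)/n$, with weights $k_{qr}$. The coefficients of the first group form $\widehat A^{(s)}(\tau_r)$.

Iterating this fitted VAR $h$ times from origin $r-1$ gives an estimate $\widehat\mu^{(s)}_{r,h}$ of $\mu_{r,h}=\mathbb E(y_{r+h-1}\mid I_{r-1})$. Let $\mathcal W$ be the unit simplex in $\mathbb R^S$, let $e_s$ put all weight on lag order $s$, and set $\widehat\mu_{r,h}(w)=\sum_sw_s\widehat\mu^{(s)}_{r,h}$. The local loss and the relative loss are

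$$
L_h(w)=\sum_{r}k_{rt}\{\mu_{r,h}-\widehat\mu_{r,h}(w)\}'\Sigma(\tau_t)^{-1}\{\mu_{r,h}-\widehat\mu_{r,h}(w)\},\qquad
\mathrm{RL}_h(w)=\frac{L_h(w)}{\inf_{v\in\mathcal W}L_h(v)},
$$

where $S<r\le T-h+1$. The loss $L_1$ is equation (3.1) of SCG. We call a sequence of random vectors $\widehat w\in\mathcal W$ **one-step optimal** if $\mathrm{RL}_1(\widehat w)\xrightarrow{p}1$. This is the conclusion of their Theorem 1.

## 2.2 Weight choice criteria

Let $\widehat\Sigma_t$ be the kernel-weighted average of the outer products of the one-step residuals of candidate $S$. Define

$$
Q_h(w)=\sum_rk_{rt}\{y_{r+h-1}-\widehat\mu_{r,h}(w)\}'\widehat\Sigma_t^{-1}\{y_{r+h-1}-\widehat\mu_{r,h}(w)\},
$$

and let $\widehat w_h$ minimize $Q_h(w)+\lambda_TK^2\sum_ssw_s$ over $\mathcal W$, where $\lambda_T\ge0$. Then $\widehat w_1$ is the feasible TVMA weight vector of SCG, and $\widehat w_h$ is its horizon-specific analogue.

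These losses and criteria are unchanged by an invertible affine transformation of the data. We therefore normalize $\mathbf a(\tau)=0$ and $\Sigma(\tau)=I_K$, and write $A_j=A_j(\tau)$. In the original units, $A_j$ stands for $\Sigma(\tau)^{-1/2}A_j(\tau)\Sigma(\tau)^{1/2}$.

# 3 Asymptotic properties

## 3.1 Conditions and the multistep constant

Matrix norms are Frobenius norms unless stated otherwise, and sequences carry the $\ell^2$ norm. A VAR is *stable* if $\det(I_K-\sum_jA_jz^j)\ne0$ for $|z|\le1$. Let $x_r=\sum_jA_jx_{r-j}+\omega(\tau)u_r$ be the process with coefficients frozen at $\tau$. Let $b_s$ be the mean squared distance between $\mathbb E(x_1\mid I_0)$ and the best linear predictor of $x_1$ from $s$ lags.

**Condition (C.1).** *The functions $\mathbf a$, $\omega$ and $A_j$ are Lipschitz, with $\sum_j\{j\sup_v\|A_j(v)\|+\mathrm{Lip}(A_j)\}<\infty$. At each $v\in[0,1]$ the VAR is stable and $\omega(v)$ is invertible. Moreover, $\mathbb E(u_r\mid I_{r-1})=0$, $\mathbb E(u_ru_r'\mid I_{r-1})=I_K$ and $\sup_r\mathbb E\|u_r\|^4<\infty$.*

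**Condition (C.2).** *The kernel is a symmetric probability density that is Lipschitz on $[-1,1]$ and zero elsewhere. Also, $n\to\infty$ and $Tl^5=O(1)$.*

**Condition (C.3).** *$S\to\infty$, $b_S>0$, $S^2/(n^{1/2}b_S)\to0$ and $S\lambda_T/(nb_S)\to0$.*

**Remark 1.** *Condition (C.3) is the rate condition (C.4) of SCG, with their minimal risk $\xi_{t,T}$ replaced by its stationary counterpart $nb_S$. We do not impose their high-level conditions on the coefficient and covariance estimators, so the next proposition recovers their conclusion directly.*

**Proposition 1.** *Under Conditions (C.1)–(C.3), the TVMA weights $\widehat w_1$ are one-step optimal.*

Define the impulse responses by $(I_K-\sum_jA_jz^j)^{-1}=\sum_{i\ge0}\Psi_iz^i$, and put $\psi_h(z)=\sum_{i<h}\Psi_iz^i$. For a square-summable sequence $X=(X_j)_{j\in\mathbb Z}$ of real $K\times K$ matrices, let $X^{>m}$ be the sequence with all entries $j\le m$ set to zero. Define

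$$
(\mathcal TX)_j=\sum_{i=0}^{h-1}\Psi_iX_{j-i},\qquad
\kappa_h=\sup_{X\neq0}\frac{\|\mathcal TX^{>0}\|^2}{\|\mathcal TX\|^2}. \tag{3.1}
$$

Here and below, truncation is applied before $\mathcal T$. The denominator is positive because $\det\psi_h$ has finitely many zeros. The constant depends only on $A_1,\dots,A_{h-1}$.

**Proposition 2.** *Let $\rho_h$ be the largest canonical correlation between the past and the future of $v_r=\sum_{i<h}\Psi_i'u_{r-i}$. Then $\kappa_h=1/(1-\rho_h^2)$, and:*

*(a) $\kappa_h=1$ if and only if $A_1=\dots=A_{h-1}=0$.*

*(b) $\kappa_h<\infty$ if and only if $\det\psi_h$ has no zero on the unit circle.*

*(c) If $A_1$ has spectral radius below one, $\kappa_2$ is the largest eigenvalue of $\sum_{i\ge0}A_1^i(A_1^i)'$. If $K=1$ and $A_1\ne0$, then $\kappa_2=1/\{1-\min(A_1^2,A_1^{-2})\}$.*

For example, a single series with $A_1=0.95$ has $\kappa_2>10$.

## 3.2 Upper bound

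Let $\alpha_h$ be the largest value of $1/|z|$ over the zeros of $\det\psi_h$ with $|z|>1$, and set $\alpha_h=0$ if there are none.

**Condition (C.4).** *$\liminf_{T\to\infty}b_S^{1/(2S)}>\alpha_h$.*

Since $\alpha_h<1$, this holds whenever $b_S$ decays more slowly than every exponential in $S$.

**Theorem 1.** *Let $h\ge2$ and $\kappa_h<\infty$. Assume Conditions (C.1)–(C.3), and also (C.4) if $h\ge3$. Then every one-step optimal rule satisfies*

$$
\mathrm{RL}_h(\widehat w)\le\kappa_h+o_p(1).
$$

*Moreover, $\mathrm{RL}_h(\widehat w_h)\xrightarrow{p}1$.*

The second statement shows that the benchmark in $\mathrm{RL}_h$ can be reached from the data. Under these conditions, a ratio above one is therefore an avoidable loss.

## 3.3 Lower bound

**Theorem 2.** *Let $h\ge2$, and let $A_1,\dots,A_p$, with $p\ge h-1$, define a stable VAR. Fix $\varepsilon>0$ and a finite $\kappa\le\kappa_h$. There are matrices $A_{p+1},A_{p+2},\dots$ and an infinite set $\mathcal S$ of integers with the following properties.*

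*(a) The resulting VAR($\infty$) is stable, $\sum_{j>p}j\|A_j\|<\varepsilon$, and $s^4b_s\to1$ along $\mathcal S$.*

*(b) Suppose Conditions (C.1)–(C.3) hold with these coefficients at $\tau$ and with $S\in\mathcal S$. Then there are nonrandom lags $J<S$ such that every one-step optimal rule satisfies*

$$
\mathrm{RL}_h(\widehat w)\ge\frac{L_h(\widehat w)}{L_h(e_J)}\ge\kappa-o_p(1).
$$

*If $\kappa=\kappa_h<\infty$, then $\mathrm{RL}_h(\widehat w)\xrightarrow{p}\kappa_h$.*

The coefficients do not depend on $T$, and any curves through them that satisfy (C.1) are allowed. Condition (C.3) holds if $S\to\infty$ in $\mathcal S$ with $S^{12}=o(n)$ and $S^5\lambda_T=o(n)$. Thus the constant in Theorem 1 is exact for every value of $A_1,\dots,A_{h-1}$. No change of penalty or criterion can reduce it while preserving one-step optimality. A single smaller candidate realizes the whole gain.

**Remark 2.** *One may instead average the coefficients and iterate the averaged VAR. The lower bound in Theorem 2(b) also holds under that convention, as shown in its proof.*

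**Remark 3.** *As in SCG, the loss measures distance from the conditional mean. Our ratios concern this reducible part of the forecast error and exclude the variance of future innovations.*

## 3.4 Two explicit examples

**Theorem 3.** *Let $K=1$ and $0<\theta<1$. Assume Conditions (C.1)–(C.3), and let $\widehat w$ be one-step optimal.*

*(a) Suppose $x_r=\phi x_{r-1}+u_r+\theta u_{r-1}$, where $|\phi|<1$ and $a=\phi+\theta$ is positive and different from one. Then*

$$
\mathrm{RL}_2(\widehat w)\xrightarrow{p}1+\frac{1-\theta^2}{\{\max(a,1/a)-\theta\}^2}.
$$

*The limit equals $\kappa_2=1/(1-\theta^2)$ if $\phi=0$ or $a\theta=1$.*

*(b) Suppose $h\ge3$ and $x_r=u_r+\theta u_{r-h+1}$. Then $\kappa_h<\infty$ and $b_S^{1/(2S)}\to\alpha_h$, but $\mathrm{RL}_h(\widehat w)\xrightarrow{p}\infty$.*

In both parts $b_S$ decays exponentially, so (C.3) allows $S$ to be a small multiple of $\log n$ when $\lambda_T=O(\log n)$. Part (a) shows that the worst case occurs for ordinary processes. Part (b) shows that the strict inequality in (C.4) cannot be replaced by a weak one.

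# 4 One weight vector for two horizons

A forecaster who wants a single combination may accept some one-step loss in return for protection two steps ahead. Fit one auxiliary model with $2S$ lags, and let $Q_1(e_{2S})$ be its criterion value. For $\gamma>0$, let $\widehat w^{\gamma}$ minimize $Q_2(w)$ over $w\in\mathcal W$ subject to

$$
Q_1(w)-Q_1(e_S)\le\gamma\,\{Q_1(e_S)-Q_1(e_{2S})\}_+. \tag{4.1}
$$

This is a convex program, and $e_S$ is always feasible. The auxiliary model receives no weight.

**Theorem 4.** *Let $K=1$ and $\gamma>0$.*

*(a) If Conditions (C.1)–(C.3) hold and $|A_1|\ne1$, then*

$$
\mathrm{RL}_1(\widehat w^\gamma)\le1+\gamma+o_p(1),\qquad \mathrm{RL}_2(\widehat w^\gamma)\le1+\gamma^{-1}+o_p(1).
$$

*(b) If $0<\gamma'<1/\gamma$, there is an ARMA(1,1) process $x_r$ with $|A_1|\ne1$ such that, under Conditions (C.1)–(C.3),*

$$
\mathbb P\{\text{some }w\in\mathcal W\text{ has }\mathrm{RL}_1(w)\le1+\gamma\text{ and }\mathrm{RL}_2(w)\le1+\gamma'\}\to0.
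$$

The guarantee in (a) does not involve $\kappa_2$. The two guaranteed efficiencies, $1/(1+\gamma)$ and $\gamma/(1+\gamma)$, sum to one, and the best common loss ratio is exactly two. No such guarantee is available for systems.

**Theorem 5.** *Let $K\ge2$ and $M\ge1$. There are a stable VAR($\infty$), with $\sum_jj\|A_j\|<\infty$ and $\kappa_2=1+M^4$, and an infinite set $\mathcal S$ along which $s^4b_s\to1$, such that the following holds. Under Conditions (C.1)–(C.3), with these coefficients at $\tau$ and with $S\in\mathcal S$,*

$$
\inf_{w\in\mathcal W}\max\{\mathrm{RL}_1(w),\mathrm{RL}_2(w)\}\ge M^2/8-o_p(1).
$$

In this example one series is a strong leading indicator of another. One-step accuracy requires keeping one entry of the last partial regression matrix, while two-step accuracy requires discarding another. A scalar weight on each candidate cannot do both.

# 5 Conclusion

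For nested VARs under the rate condition of SCG, one-step optimality guarantees an $h$-step loss ratio of $\kappa_h$ and no better, subject to (C.4) when $h\ge3$. When this constant is finite, horizon-specific weights remove the loss. Common weights for horizons one and two can limit it to a factor of two for one series with $|A_1|\neq1$, but to no universal factor for several.

Two questions remain open here. One is the corresponding constant when $S$ is large enough for estimation error to matter. The other is the univariate frontier beyond horizon two.

# Appendix A. Reduction to the frozen process

Below, $C$ denotes constants that do not depend on $T$, $S$ or $w$, and $\|\cdot\|_2$ is the $L^2$ norm. By (C.1), the spectral density of $x_r$ is bounded and uniformly positive definite. Hence the covariance matrices of $(x_1',\dots,x_s')'$ have eigenvalues in $[C^{-1},C]$ for all $s$.

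Let $A^{(s)}=(A_1^{(s)},\dots,A_s^{(s)})$ be the population VAR($s$) coefficients of $x_r$, with zero intercept and $A_j^{(s)}=0$ for $j>s$. Let $m_h^{(s)}$ be their iterated forecast of $x_h$ from origin $0$. Put

$$
m_h=\mathbb E(x_h\mid I_0),\qquad R_h(w)=\Big\|m_h-\sum_sw_sm_h^{(s)}\Big\|_2^2,\qquad N=\sum_{S<r\le T}k_{rt}\asymp n.
$$

**Lemma 1.** *Assume (C.1)–(C.3). Uniformly over the simplex on lag orders $1,\dots,2S$,*

$$
\{L_h(w)/N\}^{1/2}=R_h(w)^{1/2}+o_p(b_S^{1/2}), \tag{A.1}
$$

$$
Q_h(w)=Q_h^0+\{1+o_p(1)\}L_h(w)+o_p(Nb_S), \tag{A.2}
$$

*where $Q_h^0$ does not depend on $w$.*

*Proof.* The conditions give $S=o(n^{1/4})$, $l=O(n^{-1/4})$ and $Sn^{-1/4}=o(b_S^{1/2})$. Therefore $d_T=Sn^{-1/2}\log n+S^{1/2}l$ satisfies $S^{1/2}d_T=o(b_S^{1/2})$.

*Step 1: freezing the coefficients.* The map $v\mapsto\Phi_v(z)=I_K-\sum_jA_j(v)z^j$ is continuous into the Banach algebra of matrix power series with norm $\sum_j(1+j)\|\cdot\|$. By Wiener's lemma each $\Phi_v$ is invertible there. By compactness, the inverses have bounded norms.

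Let $y_q(v)$ be the stationary solution with coefficients frozen at $v$, and let $M_T=\sup_{q\le T}\|y_q\|_2<\infty$. Applying the filter $\Phi_v$ to $y_q-y_q(v)$ gives a variable of $L^2$ norm at most $C(1+M_T)|\tau_q-v|$. Inverting the filter yields

$$
\|y_q-y_q(v)\|_2\le C(1+M_T)(|\tau_q-v|+T^{-1}).
$$

Taking $v=\tau_q$ for $q\ge1$ gives $M_T\le C+C(1+M_T)/T$, so $M_T=O(1)$. Taking $v=\tau$ gives $\|y_q-x_q\|_2\le Cl$ for $|q-t|\le3n$, $q\le T$. For $|r-t|\le n$, conditional expectation then gives $\|\mu_{r,h}-\widetilde\mu_{r,h}\|_2\le Cl$, where $\widetilde\mu_{r,h}=\mathbb E(x_{r+h-1}\mid I_{r-1})$.

*Step 2: the coefficient estimates.* Let $g_q=(1,y_q',\dots,y_{q-2S}')'$. Let $\widetilde g_q$ be its analogue for $x$, and put $\Gamma=\mathbb E\widetilde g_q\widetilde g_q'$. Each coordinate of $\widetilde g_q$ or $\widetilde\mu_{q,h}$ is either constant or a linear process in $u$ whose coefficients have bounded absolute sum. For fixed $i,j$, the centered products $u_{q-i}u_{q-j}'$ are martingale differences with bounded variances. Minkowski's inequality therefore gives, for any two such coordinates $f_q,f_q^*$ and any constants $a_q$,

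$$
\Big\|\sum_qa_q(f_qf_q^*-\mathbb Ef_qf_q^*)\Big\|_2\le C\Big(\sum_qa_q^2\Big)^{1/2}. \tag{A.3}
$$

Split intervals into dyadic blocks, as in the Rademacher–Menshov inequality. Then (A.3) shows that the sums of $\widetilde g_q\widetilde g_q'-\Gamma$ over subintervals of $\{q\le T:|q-t|\le2n\}$ are uniformly $O_p(Sn^{1/2}\log n)$. On this range Step 1 gives $\sum_q\|g_q-\widetilde g_q\|^2=O_p(nSl^2)$, while $\sum_q\widetilde g_q\widetilde g_q'$ has operator norm $O_p(n)$. By Cauchy–Schwarz, the corresponding sums of $g_qg_q'-\Gamma$ are uniformly $O_p(nd_T)$ in operator norm.

The functions $v^ik(v)$, $i=0,1,2$, have bounded variation. Summation by parts gives, in operator norm and uniformly over $|r-t|\le n$, $r\le T$,

$$
G_{r,i}:=\frac1n\sum_{q\le T}\Big(\frac{q-r}{n}\Big)^ik_{qr}g_qg_q'=\nu_{r,i}\Gamma+O_p(d_T),\qquad
\nu_{r,i}=\frac1n\sum_{q\le T}\Big(\frac{q-r}{n}\Big)^ik_{qr}.
$$

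Bounded variation also gives $\sum_r\|G_{r+1,i}-G_{r,i}\|\le Cn^{-1}\sum_q\|g_q\|^2=O_p(S)$.

The matrix $(\nu_{r,i+j})_{i,j=0,1}$ is uniformly positive definite, because every window contains $[r-n,r]$. The local linear normal equations are formed from submatrices of the $G_{r,i}$. With $\nu_{r,i}\Gamma$ in place of $G_{r,i}$, they are uniformly well conditioned, and their solution has level $A^{(s)}$ and slope zero. Consequently,

$$
\max_{r,\,s\le2S}\|\widehat A^{(s)}(\tau_r)-A^{(s)}\|=O_p(d_T),\qquad
\max_{s\le2S}\sum_r\|\widehat A^{(s)}(\tau_{r+1})-\widehat A^{(s)}(\tau_r)\|=O_p(S).
$$

*Step 3: the loss.* Write $\widehat\mu_{r,h}(w)=\widehat H_r(w)z_{r-1}$, where $z_{r-1}=(1,y_{r-1}',\dots,y_{r-2S}')'$. Let $H(w)$ and $\widetilde z_{r-1}$ be the population and frozen analogues. A candidate's forecast coefficients form a block of the $h$th power of its companion matrix. They are therefore Lipschitz in its VAR coefficients on bounded sets, uniformly in the lag order. Uniformly in $w$, it follows that $\|H(w)\|\le C$, that $\max_r\|\widehat H_r(w)-H(w)\|=O_p(d_T)$, and that $r\mapsto\widehat H_r(w)$ has total variation $O_p(S)$.

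In the norm $(N^{-1}\sum_rk_{rt}\|\cdot\|^2)^{1/2}$, the sequence $\mu_{r,h}-\widehat\mu_{r,h}(w)$ is thus within $O_p(S^{1/2}d_T)$ of $\widetilde\mu_{r,h}-H(w)\widetilde z_{r-1}$. By (A.3), the squared norm of the latter is $R_h(w)+O_p(Sn^{-1/2})=R_h(w)+o_p(b_S)$, uniformly in $w$. Since $\Sigma(\tau_t)=I_K+O(T^{-1})$, this proves (A.1).

*Step 4: the criterion.* By (A.1), $L_1(e_S)/N=o_p(1)$. The martingale law of large numbers then gives $\widehat\Sigma_t\xrightarrow{p}I_K$.

Next, $y_{r+h-1}-\mu_{r,h}=\sum_{i<h}D_{r,i}u_{r+i}$ for bounded nonrandom matrices $D_{r,i}$. For each $i$, the products of $D_{r,i}u_{r+i}$ with $z_{r-1}'$ and with $\mu_{r,h}'$ are martingale differences in $r$. By Doob's inequality, their maximal partial sums over the window are $O_p((nS)^{1/2})$.

Expand $Q_h(w)$ around $\mu_{r,h}$. Summation by parts and the variation bound of Step 3 show that the cross term is $O_p(S^{3/2}n^{1/2})=o_p(Nb_S)$, uniformly in $w$. The other two terms are $Q_h^0$ and $\{1+o_p(1)\}L_h(w)$. ∎

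# Appendix B. The structure of the multistep risk

Let $\mathcal P_s$ be the span of the coordinates of $x_0,\dots,x_{1-s}$, and let $U$ be the unitary shift $x_r\mapsto x_{r+1}$. Project $x_{1-s}$ on $\mathcal P_{s-1}$, and let $V_s$ be the covariance matrix of the residual. Let $\eta_s$ be that residual multiplied by $V_s^{-1/2}$. The coordinates of $\eta_1,\eta_2,\dots$ are orthonormal. With $B_s=\mathbb E(x_1\eta_s')$,

$$
m_1^{(s)}-m_1^{(s-1)}=B_s\eta_s,\qquad b_S=\|B^{>S}\|^2.
$$

For $w\in\mathcal W$, put $c_s=\sum_{i<s}w_i$ and $X(w)_s=c_sB_s$, with $X(w)_s=0$ for $s\le1$. The possible sequences $(c_s)$ are exactly the nondecreasing ones with $c_1=0$ and $c_s=1$ for $s>S$. We have

$$
R_1(w)=\|X(w)\|^2,\qquad X(w)^{>S}=B^{>S},\qquad X(e_J)=B^{>J}.
$$

**Lemma 2.** *There are matrices $F_{s,i}$, for $s\ge2$ and $0\le i<h$, and numbers $\delta_s\downarrow0$, none depending on $S$ or $w$, such that*

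$$
R_h(w)=\|Y(w)\|^2,\qquad Y(w)_j=\sum_{i<h}c_{j-i}F_{j-i,i},\qquad \|F_{s,i}-\Psi_iB_s\|\le\delta_s\|B_s\|.
$$

*Terms with $j-i\le1$ are zero. Moreover, $\|B_s\|\le C\|F_{s,0}\|$ for $s\ge h$.*

*Proof.* Let $\xi_r^{(s)}=x_r-\sum_jA_j^{(s)}x_{r-j}$, and let $\Psi_i^{(s)}$ be the impulse responses of $A^{(s)}$. Iteration gives

$$
x_h-m_h^{(s)}=\sum_{i<h}\Psi_i^{(s)}\xi^{(s)}_{h-i}. \tag{B.1}
$$

Since $\xi_r^{(s)}$ is orthogonal to $x_{r-1},\dots,x_{r-s}$, the right side is orthogonal to $\mathcal P_{s-h+1}$. Thus $\Delta_s=m_h^{(s)}-m_h^{(s-1)}$ has coordinates in $\mathcal P_s$ and is orthogonal to $\mathcal P_{s-h}$. We may therefore write

$$
\Delta_s=\sum_{i<h}F_{s,i}\eta_{s-h+1+i},
$$

with $F_{s,i}=0$ if $s-h+1+i\le0$. Subtracting (B.1) at two consecutive orders gives

$$
\Delta_s=\sum_{i<h}\Psi_i^{(s)}B_sU^{h-1-i}\eta_s+\sum_{i<h}(\Psi_i^{(s-1)}-\Psi_i^{(s)})\xi_{h-i}^{(s-1)}. \tag{B.2}
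$$

By the spectral bounds, each coefficient in an expansion in $x_0,x_{-1},\dots$ is a bounded linear functional on their closed span. Now $m_1^{(s)}\to m_1$ in $L^2$, and the orthonormal sequence $\eta_s$ tends weakly to zero. Hence, for fixed $j$,

$$
A_j^{(s)}\to A_j,\qquad A_j^{(s)}-A_j^{(s-1)}=B_s\cdot o(1).
$$

Each $\Psi_i^{(s)}$ is a fixed polynomial in $A_1^{(s)},\dots,A_i^{(s)}$. So $\Psi_i^{(s)}\to\Psi_i$, and the second sum in (B.2) has $L^2$ norm at most $o(1)\|B_s\|$.

For fixed $j\ge0$ and $s>j$, the vectors $U^j\eta_s$ and $\eta_{s-j}$ are standardized residuals of the same variable on nested spaces. Therefore

$$
\mathbb E\{(U^j\eta_s)\eta_{s-j}'\}=V_s^{1/2}V_{s-j}^{-1/2}.
$$

This tends to $I_K$, because $V_s$ decreases to a positive definite limit. Thus $\|U^j\eta_s-\eta_{s-j}\|_2\to0$, and (B.2) proves the bound on $F_{s,i}-\Psi_iB_s$. The finitely many small values of $s$ are covered because $B_s=0$ implies $\Delta_s=0$.

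By (B.1), $m_h^{(s)}\to m_h$ in $L^2$. Hence $m_h-\sum_sw_sm_h^{(s)}=\sum_sc_s\Delta_s$, whose coefficient on $\eta_{j-h+1}$ is $Y(w)_j$. Finally, for $s\ge h$, the orthogonality relations used above give

$$
F_{s,0}=\mathbb E(\xi_h^{(s-1)}\eta_{s-h+1}')=B_sV_s^{1/2}V_{s-h+1}^{-1/2},
$$

which proves the last claim. ∎

Writing $X=X(w)$, $Y=Y(w)$ and $\delta X=(\delta_sX_s)$, Lemma 2 implies

$$
\|Y_j-(\mathcal TX)_j\|\le\sum_{i<h}\delta_{j-i}\|X_{j-i}\|,\qquad \|Y-\mathcal TX\|\le h\|\delta X\|. \tag{B.3}
$$

In particular, $R_h(w)\le CR_1(w)$.

If $\widehat w$ is one-step optimal, (A.1) gives $\|X(\widehat w)-B^{>S}\|^2=R_1(\widehat w)-b_S=o_p(b_S)$. Then (A.1) and (B.3) give

$$
\{L_h(\widehat w)/N\}^{1/2}=\|\mathcal TB^{>S}\|+o_p(b_S^{1/2}). \tag{B.4}
$$

The error in (B.3) need not be small for weights on short lags. The next lemma shows that such weights can be removed.

**Lemma 3.** *Assume the hypotheses of Theorem 1, and fix $C_0<\infty$. There is $\sigma\in(0,1)$ such that, for large $T$, every $w\in\mathcal W$ with $R_h(w)\le C_0b_S$ admits an integer $J\in[\sigma S,S]$ with*

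$$
\|X(w)^{>J}\|\le Cb_S^{1/2},\qquad \|\mathcal TX(w)^{>J}\|\le R_h(w)^{1/2}+o(b_S^{1/2}),
$$

*uniformly in $w$.*

*Proof.* By Proposition 2(b), $\mathcal T$ has a bounded inverse. We first show that, for some $\sigma\in(0,1)$,

$$
\|X^{>\sigma S}\|\le Cb_S^{1/2}. \tag{B.5}
$$

Suppose $h=2$. By (B.3), $\|X\|\le C\|Y\|+C\|\delta X\|$. Choose a fixed $J_0$ with $C\delta_{J_0}\le1/2$, and absorb the terms beyond $J_0$. This gives $\|X\|\le C\|Y\|+C\sum_{s\le J_0}\|X_s\|$. The last claim of Lemma 2 gives $\|X_s\|\le C(\|Y_s\|+\|X_{s-1}\|)$ for $s\ge2$. Since $X_1=0$, induction up to $J_0$ yields $\|X\|\le C\|Y\|$. So (B.5) holds with $\sigma=1/2$.

Suppose instead that (C.4) holds. Choose $\alpha_h<\alpha<\alpha'<\liminf b_S^{1/(2S)}$ and $\sigma\in(0,1)$ with $\alpha^\sigma\le\alpha'$. The function $\psi_h^{-1}$ is analytic near the annulus $1\le|z|\le1/\alpha$. Its Laurent coefficients $\Lambda_i$ therefore satisfy $\sum_{i\in\mathbb Z}\|\Lambda_i\|\alpha^{-\max(i,0)}<\infty$, and $\mathcal T^{-1}$ is convolution with them.

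Put $\pi_j=\alpha^{(\sigma S-j)_+}$, so that $\pi_j\le\alpha^{-\max(i,0)}\pi_{j-i}$. Young's inequality and the first part of (B.3) give

$$
\|\pi X\|\le C\|\pi\mathcal TX\|\le C\|Y\|+C\|\pi\delta X\|.
$$

Absorbing the terms beyond a fixed $J_0$ gives $\|\pi X\|\le C\|Y\|+C\alpha^{\sigma S}\le Cb_S^{1/2}$. This proves (B.5).

By (B.5) and the pigeonhole principle, some integer $J\in(\sigma S+h,S-h)$ has $\sum_{|s-J|\le h}\|X_s\|^2\le Cb_S/S$. The sequence $\mathcal TX^{>J}$ vanishes for $j\le J$ and agrees with $\mathcal TX$ for $j\ge J+h$. Its remaining entries are $O((b_S/S)^{1/2})$. The first part of (B.3) now gives

$$
\|\mathcal TX^{>J}\|\le\|Y\|+h\delta_J\|X^{>J}\|+C(b_S/S)^{1/2}. \qquad ∎
$$

The last lemma places prescribed patterns in the sequence $(B_s)$ of one fixed process.

**Lemma 4.** *Take a stable VAR($p$) with identity innovation covariance, and $\varepsilon>0$. For $m\ge1$, let $P^m$ be a matrix sequence supported on a finite interval $(-\ell_m,\ell_m]$, where $\ell_m$ is a positive integer, with $\|(P^m)^{>0}\|=1$. There are a stable VAR($\infty$) with the same first $p$ coefficients and $\sum_{j>p}j\|A_j\|<\varepsilon$, and integers $S_m$ with $J_m=S_m-\ell_m\to\infty$, such that*

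$$
\big\|S_m^2B^{>J_m}-(P^m_{s-S_m})_{s\in\mathbb Z}\big\|\to0.
$$

*In particular, $S_m^4b_{S_m}\to1$.*

*Proof.* Decrease $\varepsilon$ so that all coefficient sequences within $\ell^1$ distance $\varepsilon$ of the given one are stable, with common spectral bounds. For such a process, let $\Gamma_s$ be the covariance matrix of $(x_0',\dots,x_{1-s}')'$. The filter defining $\eta_s$ is the last block row of $\Gamma_s^{-1}$, premultiplied by the inverse square root of the last diagonal block. It is therefore Lipschitz from the $\ell^1$ norm of the VAR coefficients to the $\ell^2$ norm of the filter, uniformly in $s$.

We build the process in stages, starting from the given VAR. Suppose stage $m-1$ is a VAR of order $p_{m-1}$. After projection on $p_{m-1}$ consecutive values, its earlier and later values are uncorrelated. For $s>p_{m-1}$, its standardized backward residual therefore has the form

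$$
\zeta_s=\sum_{i=0}^{p_{m-1}}\Xi_ix_{1-s+i},
$$

with matrices $\Xi_i$ that do not depend on $s$. Obtain stage $m$ by adding

$$
S_m^{-2}\sum_jP_j^m\zeta_{S_m+j}
$$

to the autoregressive equation for $x_1$, where $\zeta_s$ is read as this fixed linear filter.

Require $J_m>2p_{m-1}$, so that earlier coefficients are unchanged, and set $p_m=S_m+\ell_m$. The added coefficients have $\ell^1$ norm at most $C_mS_m^{-2}$ and lag-weighted norm at most $C_mS_m^{-1}$. Here and below, $C_m$ does not depend on $S_m$ or on later choices. Take $S_m$ so large that these two norms are below $2^{-m}S_{m-1}^{-4}$ and $2^{-m}\varepsilon$, respectively, with $S_0=1$.

The limiting coefficients are within $S_m^{-4}$ of stage $m$, and within $C_mS_m^{-2}$ of stage $m-1$. For the limiting process, it follows that $\|\zeta_s-\eta_s\|_2\le C_mS_m^{-2}$ for $s>p_{m-1}$. Hence

$$
m_1=(\text{a vector with coordinates in }\mathcal P_{p_{m-1}})+S_m^{-2}\sum_jP^m_j\eta_{S_m+j}+\text{a remainder},
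$$

where the remainder has $L^2$ norm at most $C_mS_m^{-4}$. Require also that $C_mS_m^{-2}\le1/m$. Since $B_s=\mathbb E(m_1\eta_s')$, Bessel's inequality completes the proof. ∎

# Appendix C. Proofs of the main results

**Proof of Proposition 1.** We have $\min_{\mathcal W}R_1=b_S$, so (A.1) gives $\inf_{\mathcal W}L_1=Nb_S\{1+o_p(1)\}$. The penalty is at most $\lambda_TK^2S=o(Nb_S)$. Comparing (A.2) at $\widehat w_1$ and at a minimizer of $L_1$ proves the claim. ∎

**Proof of Proposition 2.** The operator $\mathcal T$ acts column by column, so vector sequences suffice in (3.1). For these, $\|\mathcal TX\|^2=\operatorname{Var}(\sum_jX_j'v_{-j})$. Minimizing over the entries $j\le0$ regresses a linear function of the past on the future. This proves $\kappa_h=1/(1-\rho_h^2)$.

(a) We have $\rho_h=0$ exactly when $v_r$ is white noise. If $\psi_h$ has degree $d\ge1$, then $\mathbb Ev_dv_0'=\Psi_d'\ne0$. So $\rho_h=0$ exactly when $\Psi_1=\dots=\Psi_{h-1}=0$, which is equivalent to $A_1=\dots=A_{h-1}=0$.

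(b) If there is no zero on the circle, $\mathcal T$ has a bounded inverse and $\kappa_h<\infty$. Conversely, let $\kappa_h<\infty$. Since $(\mathcal TX^{>0})_1=X_1$, we have $\|X_1\|^2\le\kappa_h\|\mathcal TX\|^2$, also for complex sequences. Suppose $\psi_h(z)f=0$ with $|z|=\|f\|=1$. The sequence $X_j=(1-|j-1|/M)_+z^{-j}f$ has $\|X_1\|=1$ and $\|\mathcal TX\|^2=O(1/M)$. Letting $M\to\infty$ gives a contradiction.

(c) The sequence $Z=\mathcal TX$ ranges over all of $\ell^2$, and

$$
\|\mathcal TX^{>0}\|^2=\Big\|\sum_{i\ge0}(-A_1)^iZ_{1-i}\Big\|^2+\sum_{j\ge2}\|Z_j\|^2.
$$

The supremum over $\|Z\|=1$ is the stated eigenvalue, which is at least one. For $K=1$, the MA(1) processes with coefficients $A_1$ and $1/A_1$ have the same autocorrelations. The case $|A_1|=1$ follows from (b). ∎

**Proof of Theorem 1.** A minimizer $w^*$ of $R_h$ satisfies $R_h(w^*)\le R_h(e_S)\le Cb_S$. By Lemma 3, definition (3.1) and shift invariance,

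$$
R_h(w^*)^{1/2}+o(b_S^{1/2})\ge\|\mathcal TX(w^*)^{>J}\|\ge\kappa_h^{-1/2}\|\mathcal TB^{>S}\|\ge C^{-1}b_S^{1/2}. \tag{C.5}
$$

Together with (A.1) and (B.4), this proves the first statement. It also shows that $\inf_{\mathcal W}L_h$ has exact order $Nb_S$ in probability. The second statement then follows from (A.2), as in Proposition 1. ∎

**Proof of Theorem 2.** Finitely supported sequences are dense in $\ell^2$. If $\kappa_h<\infty$, choose a maximizing sequence $P^m$ for (3.1) among them, with $\|(P^m)^{>0}\|=1$. Since $\mathcal T$ is invertible, $\|P^m\|$ and $\|\mathcal TP^m\|$ are bounded above and away from zero. If $\kappa_h=\infty$, let all $P^m$ equal one normalized, finitely supported sequence whose ratio exceeds $\kappa$.

Apply Lemma 4 and set $\mathcal S=\{S_m\}$. This proves (a). The operator $\mathcal T$ is unchanged, because $p\ge h-1$. For $S=S_m$ and $J=J_m$, relations (A.1), (B.3) and (B.4) give

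$$
S^2\{L_h(e_J)/N\}^{1/2}=\|\mathcal TP^m\|+o_p(1),\qquad
S^2\{L_h(\widehat w)/N\}^{1/2}=\|\mathcal T(P^m)^{>0}\|+o_p(1).
$$

This proves the lower bound. Since $b_S^{1/(2S)}\to1$, Condition (C.4) holds, and Theorem 1 gives the matching upper bound when $\kappa_h<\infty$.

For Remark 2, the proof of (A.1) applies equally to the iterated forecast of the averaged VAR. The spectral lower bound gives

$$
\Big\|\sum_s\widehat w_sA^{(s)}-A^{(S)}\Big\|^2\le C\{R_1(\widehat w)-b_S\}=o_p(b_S).
$$

Iteration is Lipschitz in the coefficients, so (B.4) still holds. The two conventions agree at $e_J$. ∎

**Proof of Theorem 3.** (a) Here $A_j=a(-\theta)^{j-1}$. Hence $m_1-(-\theta)^{s-1}U^{1-s}m_1$ belongs to $\mathcal P_{s-1}$, and

$$
B_s=(-\theta)^{s-1}\,\mathbb E(m_1U^{s-1}\eta_s).
$$

The variable $U^{s-1}\eta_s$ converges in $L^2$ to the standardized residual $\bar u$ of $x_0$ on all later values. A scalar process has the same autocovariances as its time reversal, so $\mathbb E(x_{-j}\bar u)=\Psi_j$. Therefore

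$$
\frac{B_s}{(-\theta)^{s-1}}\to a\sum_{j\ge0}(-\theta)^j\Psi_j=\frac{a(1-\theta^2)}{1+\phi\theta}\ne0.
$$

Relabel lag $S+j$ as $j$, divide by $B_{S+1}$, and remove the alternating sign. Then $B_j\to\theta^{j-1}$ for each fixed $j$, with convergence in $\ell^2$ on $j\ge1$. The form $\|\mathcal TX\|^2$ becomes $\sum_j(X_j-aX_{j-1})^2$. Replacing $a$ by $1/a$ multiplies this form by a constant, so we may take $a>1$ in it.

For every weight vector, the terms $j\ge2$ sum to $D+o(1)$, where

$$
D=(a-\theta)^2/(1-\theta^2).
$$

By Lemma 3, the normalized minimum of $R_2$ is at least $D+o(1)$. For the reverse inequality, fix $M$ and use the cumulative weights $c_j=(a/\theta)^{j-1}$ for $-M\le j\le1$, with $c_j=0$ below that range. They are nondecreasing, and give $X_j\to a^{j-1}$ on that range. The terms $j\le1$ then sum to $a^{-2M-2}+o(1)$. Using (B.3) and letting $M\to\infty$ shows that the normalized minimum tends to $D$.

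For $e_S$, the terms $j\le1$ sum to one. By (A.1) and (B.4), the limiting ratio is $1+1/D$. The two special cases follow by substitution and Proposition 2(c).

(b) Here $\psi_h(z)=1+\theta z^{h-1}$, so $\kappa_h<\infty$ and $\alpha_h=\theta^{1/(h-1)}$. The process interlaces $h-1$ uncorrelated MA(1) processes. The calculation in (a) therefore gives $b_S\asymp\theta^{2S/(h-1)}$.

We have $m_h=0$. Since the first autocorrelation vanishes, also $m_h^{(1)}=0$. Thus $R_h(e_1)=0$, and $L_h(e_1)=o_p(Nb_S)$ by (A.1). On the other hand, (B.4) and the invertibility of $\mathcal T$ give $L_h(\widehat w)\ge C^{-1}Nb_S$ with probability tending to one. ∎

**Proof of Theorem 4.** (a) Put $\beta=b_S-b_{2S}$. By Lemma 1, the right side of (4.1) is $N\{\gamma\beta+o_p(b_S)\}$. By (A.2), every feasible vector then has $L_1/N\le b_S+\gamma\beta+o_p(b_S)$. Since $\beta\le b_S$, the first bound follows.

For the second bound we construct a good feasible vector. Let $w^*$ minimize $R_2$, and put $X^*=X(w^*)^{>J}$, with $J$ from Lemma 3. That lemma applies because $|A_1|\ne1$. Let $a=|A_1|$. After alternating the signs of all sequences if $A_1>0$,

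$$
\|\mathcal TX\|^2=a\,\mathcal E(X)+(1-a)^2\|X\|^2,\qquad \mathcal E(X)=\sum_j(X_j-X_{j-1})^2. \tag{C.6}
$$

*Tapering.* Let $\nu=|X^*_{S+1}|$. If $\nu>0$, then $\beta>0$, and we choose $q\in(0,1)$ with $\nu^2q^2/(1-q^2)=\gamma\beta$. If $\nu=0$, take $q=0$. Set $\chi_j=1$ for $j>S$. Successively for $j=S+1,S,\dots$, let $\chi_{j-1}$ be the largest number in $[0,\chi_j]$ such that

$$
\chi_{j-1}|X^*_{j-1}|\le q\chi_j|X_j^*|.
$$

Since $\chi$ is nondecreasing, $X=\chi X^*$ equals $X(w^\dagger)$ for some $w^\dagger\in\mathcal W$. Also $|X_{S+1-i}|\le q^i\nu$ for $i\ge1$, so

$$
R_1(w^\dagger)\le b_S+\gamma\beta.
$$

If $\chi_{j-1}=\chi_j$ or $X_j^*X^*_{j-1}\le0$, then $|X_j-X_{j-1}|\le|X_j^*-X_{j-1}^*|$. Otherwise $j\le S+1$ and $|X_j-X_{j-1}|=(1-q)|X_j|$. Thus $\mathcal E(X)\le\mathcal E(X^*)$ if $\nu=0$. If $\nu>0$, then

$$
\mathcal E(X)-\mathcal E(X^*)\le\frac{(1-q)^2\nu^2}{1-q^2}=\frac{q^2\nu^4}{(1+q)^2\gamma\beta}\le\frac{\nu^4}{4\gamma\beta}.
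$$

Some $j\in(S,2S]$ has $(X_j^*)^2\le\beta/S$. Telescoping the squares from $S+1$ to this index and using Cauchy–Schwarz gives

$$
\nu^2\le2\{\beta\,\mathcal E(X^*)\}^{1/2}+\beta/S.
$$

Since $\mathcal E(X^*)=O(b_S)$, we obtain $\mathcal E(X)\le(1+1/\gamma)\mathcal E(X^*)+o(b_S)$. Moreover, $\|X\|\le\|X^*\|=O(b_S^{1/2})$, and $X$ vanishes up to lag $J\to\infty$. Now (C.6), (B.3) and Lemma 3 give

$$
R_2(w^\dagger)\le(1+1/\gamma)R_2(w^*)+o(b_S). \tag{C.7}
$$

*Feasibility.* On the segment joining $e_S$ and $w^\dagger$, Lemma 1 shows that (4.1), divided by $N$, is the inequality $R_1(w)-b_S\le\gamma\beta$ up to a uniform error $o_p(b_S)$. Choose nonrandom $\epsilon_T\to0$ such that this error is at most $\epsilon_Tb_S$ with probability tending to one. Let $w^\ddagger$ be a point of the segment with

$$
R_1(w^\ddagger)-b_S=\{R_1(w^\dagger)-b_S-\epsilon_Tb_S\}_+,
$$

taking $w^\ddagger=e_S$ if the right side is zero. Then $w^\ddagger$ is feasible with probability tending to one.

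We also have $\|X(w^\ddagger)-X(w^\dagger)\|^2\le\epsilon_Tb_S$. By Lemma 2, (C.7) therefore holds for $w^\ddagger$. Compare (A.2) at $\widehat w^\gamma$ and $w^\ddagger$, and use (A.1) and (C.5). This gives the second bound.

(b) Take the process of Theorem 3(a) with $a>1$, and use the normalization of its proof. By (A.1), every $w$ with $\mathrm{RL}_1(w)\le1+\gamma$ satisfies

$$
\sum_{j\le0}X(w)_j^2\le v^2+o_p(1),\qquad v^2=\frac{\gamma}{1-\theta^2},
$$

uniformly in $w$. Since $R_2\le CR_1$, Lemma 3 applies to all such $w$ with probability tending to one.

Let $X$ be the truncated sequence from that lemma, and put $f^2=\sum_{j\le0}X_j^2$. As $X_1=1$, the triangle inequality gives

$$
\sum_{j\le1}(X_j-aX_{j-1})^2\ge\{(1+f^2)^{1/2}-af\}_+^2.
$$

The right side is nonincreasing in $f$. Hence, uniformly over these $w$,

$$
\mathrm{RL}_2(w)-1\ge D^{-1}\{(1+v^2)^{1/2}-av\}_+^2-o_p(1).
$$

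As $a\downarrow1$ with $\theta$ fixed, the nonrandom term tends to a limit that is at least

$$
\frac{1+\theta}{1-\theta}\cdot\frac1{4(1+v^2)}=\frac{(1+\theta)^2}{4(1-\theta^2+\gamma)}.
$$

This tends to $1/\gamma$ as $\theta\uparrow1$. Fix $\theta$ close to one, and then $a\in(1,1+\theta)$ close to one, so that the nonrandom term exceeds $\gamma'$. ∎

**Proof of Theorem 5.** Let $E_{ij}$ be the $K\times K$ matrix with a one in position $(i,j)$ and zeros elsewhere. The VAR(1) with $A_1=M^2E_{12}$ is stable, because $A_1^2=0$. Proposition 2(c) gives $\kappa_2=1+M^4$. Apply Lemma 4 with the fixed pattern whose nonzero entries are

$$
P_{-1}=-M^{-1}E_{22},\qquad P_0=ME_{12}-M^{-2}E_{21},\qquad P_1=E_{11},
$$

and set $\mathcal S=\{S_m\}$.

The only nonzero entries of $\mathcal TP$ are $-M^{-1}E_{22}$ and $-M^{-2}E_{21}$. By (B.3) applied to $e_{J_m}$,

$$
S^4\min_{\mathcal W}R_2\le2M^{-2}+o(1),\qquad S^4\min_{\mathcal W}R_1\to1.
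$$

For any $w$, let $c=c_S$. Since $P_1+cA_1P_0=(1-c)E_{11}$, we have, uniformly in $w$,

$$
S^4R_1(w)\ge c^2M^2-o(1),\qquad S^4R_2(w)\ge S^4\|Y(w)_{S+1}\|^2=(1-c)^2+o(1).
$$

By (A.1), $c\ge1/2$ implies $\mathrm{RL}_1(w)\ge M^2/4-o_p(1)$, and $c\le1/2$ implies $\mathrm{RL}_2(w)\ge M^2/8-o_p(1)$. Both remainders are uniform in $w$. ∎
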